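\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Lie}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\title{\bf Which Norm Should a Polyflow Approximation Minimize?\\
A Dichotomy for Generic Stable Analytic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polyflow technique of Jungers and Tabuada replaces a nonlinear differential equation by a linear one, obtained by fitting the $N$th Lie derivative of the state with the preceding ones on a compact set $K$. We ask whether the norm used in the fit decides convergence as $N\to\infty$. We answer this for all $L^p$ norms, $1\le p\le\infty$, when $K$ is a smooth domain or a convex polytope.

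Consider a Baire-generic analytic system, in any dimension, with an exponentially stable equilibrium that is interior to $K$ and attracts $K$. We prove that its approximations converge, for almost every initial state, if and only if $p=2$ and $K$ is forward invariant. In every other case, including the infinity norm used in the original experiments, a subsequence tends to infinity at every positive time and for almost every initial state. The failure thus occurs even where the Taylor series converges. The convergence statement needs neither genericity nor stability, and for polynomial systems it is uniform on $K$ over bounded time intervals.
\end{abstract}

\section{Introduction}

A linear model that is valid on a whole region of the state space makes linear analysis and design tools available for a nonlinear plant. Such models are usually arranged in a hierarchy of growing dimension, and one expects to gain accuracy by moving up the hierarchy. For the differential equation
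\begin{equation}\label{ode}
\dot x=f(x),\qquad x\in\R^n,
\end{equation}
whose solution from $x$ we denote by $\psi(x,t)$, Jungers and Tabuada \cite{JT} proposed a hierarchy that requires no choice of basis functions. One differentiates the state $N$ times along \eqref{ode}, and replaces the last derivative by the closest linear combination of the earlier ones. The result is a linear equation of order $N$, called a \emph{polyflow approximation}.

The user still chooses the set $K$ on which closeness is measured, and the norm. Any norm is allowed in \cite{JT}. The experiments there use the infinity norm and the $1$-norm, which lead to linear programs, and they show excellent accuracy and stability. The convergence theorem of \cite{JT}, however, concerns a different rule, whose coefficients do not depend on $f$. Our question is therefore:
\begin{center}
\emph{For which norms, and on which sets, do the fitted polyflows converge?}
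\end{center}
For generic stable analytic systems, and among $L^p$ norms, exactly one choice works: least squares on a forward invariant set (Theorem~\ref{main}). A single system defeats all $p\neq2$ at once. Along a subsequence, its approximations have eigenvalues escaping to the right, and they diverge at every $t>0$, however small. Such systems exist arbitrarily close to $\dot x=-x$, already in dimension one.

\subsection{Related work}

Theorem 3 of \cite{JT} constructs stable approximations that converge within the Taylor radius, and Conjecture 1 there asks for some rule that converges for all positive times near a stable equilibrium. Our concern is the particular rule that is used in computations. Wang and Jungers \cite{WJ} adapted it to discrete-time control systems, with a least-squares fit, and related it to extended dynamic mode decomposition.

Convergence results for the latter method \cite{KM,LLLK} concern orthogonal projections on dictionaries that become dense in a function space. The Lie derivatives of the state need not have this property. For Carleman linearization, recent estimates give convergence on a certified time horizon, or for all times under a contractivity condition \cite{BC}. Our convergence proof combines two classical ideas. One is the dissipativity of Galerkin projections, familiar from Krylov methods for the matrix exponential \cite{HL}. The other is Poincar\'e's conformal change of the time variable \cite{Poi}; a related map was recently applied to Carleman linearization in \cite{Zhu}.

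Our main contribution is the divergence statement. In signal processing it is known that a linear predictor of fixed order can be unstable when it is not fitted by least squares \cite{Kno,Gia}. In \cite{Cuk}, approximations of the Koopman generator of $\dot x=-x$ with arbitrarily large eigenvalues are obtained by designing the dictionary and the sampling density. Here the dictionary is imposed by $f$ and the measure is Lebesgue measure. Moreover, an unstable mode does not by itself prevent convergence, since its amplitude may be extremely small. We have to show that its growth beats its amplitude at all positive times. In this respect the result resembles Wallin's entire function with divergent Pad\'e approximants \cite{Wal}, and we use the same general plan of repeatedly perturbing objects on which the scheme is exact. We know of no earlier divergence theorem for polyflow approximations.

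\section{Lie derivatives and $L^p$ polyflow approximations}

Throughout, $K\subset\R^n$ is either the closure of a bounded domain with $C^\infty$ boundary, or a convex polytope with nonempty interior. Lebesgue measure is normalized by $\vol(K)=1$, and $\|\cdot\|_p$ is the norm of $L^p(K)$. For vector functions we take the largest norm of a component. By Nagumo's theorem \cite{Bla}, $K$ is forward invariant if and only if $f$ points strictly outward at no smooth point of $\partial K$.

The Lie derivative of a function $g$ is $\Lie_fg=\frac{\partial g}{\partial x}f$, taken componentwise for vector functions. With $1_K$ the identity map, let
\[
\xi_N=(1_K,\ \Lie_f1_K,\ \dots,\ \Lie_f^{N-1}1_K):K\to\R^{nN},
\]
and let $V_N$ be the span of the $nN$ components of $\xi_N$.

\begin{defi}[$L^p$ approximation]
An \emph{$L^p$ approximation of order $N$} of \eqref{ode} on $K$ is given by
\[
A_N=\begin{bmatrix}0&I_n&&\\ &\ddots&\ddots&\\ &&0&I_n\\ \Lambda_0&\Lambda_1&\cdots&\Lambda_{N-1}\end{bmatrix},
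\qquad
\pi_N(x,t)=\begin{bmatrix}I_n&0&\cdots&0\end{bmatrix}e^{tA_N}\xi_N(x),
\]
where, for each $k\le n$, the $k$th row $a^\top$ of $[\Lambda_0\ \cdots\ \Lambda_{N-1}]$ minimizes $\|\Lie_f^Nx_k-a^\top\xi_N\|_p$.
\end{defi}

This is the default numerical strategy of \cite{JT} (Items 1 and 3), applied componentwise as in Example 2 there, and without discretizing $K$. Minimizers need not be unique. Our statements hold for every choice.

\section{Generic stable systems}

We call $f$ \emph{stable on a set $E$} if $f(0)=0$, the matrix $Df(0)$ is Hurwitz, and every solution starting in $E$ exists for all $t\ge0$ and tends to $0$. For compact $E$, this property survives perturbations that fix the origin and are $C^1$-small near the closure of the forward orbit of $E$.

Analytic fields are compared on a complex neighborhood of $K$. A subset of $\C^n$ is \emph{symmetric} if it is invariant under conjugation, and a holomorphic map on a symmetric set is \emph{real} if it commutes with conjugation.

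\begin{defi}[The space of systems]
Suppose that $0$ is interior to $K$ in $\R^n$, and let $Z\subset\C^n$ be a compact symmetric neighborhood of $K$. We denote by $\cS(Z)$ the set of real holomorphic fields, each defined on some symmetric open set containing $Z$, that are stable on $Z$ and whose forward solutions from $K$ remain in the interior of $Z$. We denote by $\cX(Z)$ the closure of $\cS(Z)$ for the supremum norm on $Z$.
\end{defi}

Every real-analytic field that is stable on $K$ belongs to some $\cS(Z)$. Indeed, its complex basin of attraction is open, so a thin neighborhood of the closure of the forward orbit of $K$ will do. The space $\cX(Z)$ is complete, and its elements are analytic near $K$. By Cauchy's estimates and the robustness just mentioned, it has an open dense subset consisting of fields stable on $K$. A property is \emph{generic} if it holds on a residual set, that is, on a countable intersection of open dense sets. Such a set is dense by Baire's theorem.

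\begin{example}\label{ball}
Let $K$ be the Euclidean unit ball of $\R^n$, and $Z$ the closed ball of radius $2$ in $\C^n$. Consider the Banach space of real fields that are continuous on $Z$, holomorphic inside, and zero at the origin. If $\sup_Z|f(x)+x|<2$, the Schwarz lemma gives $|f(x)+x|\le\theta|x|$ with $\theta<1$. Thus $|x|$ decays exponentially along solutions, and $K$ is forward invariant. The fields $f(sx)/s$, $0<s<1$, belong to $\cS(Z)$ and tend to $f$ as $s\to1$. Hence $\cX(Z)$ contains an open ball of this Banach space around $\dot x=-x$, and on that ball ``generic'' has its usual meaning.
\end{example}

\section{Theoretical results}

\subsection{Main result}

\begin{thm}\label{main}
Suppose that $0$ is interior to $K$ and that $\cS(Z)\neq\emptyset$. Let $\gamma_N\ge1$ be any sequence. There is a residual subset of $\cX(Z)$, consisting of fields stable on $K$, such that the following holds for every $f$ in it, every $p\in[1,\infty]$, and every sequence $(A_N,\pi_N)_{N\geq1}$ of $L^p$ approximations of $f$.
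\begin{enumerate}
\item[(a)] If $p=2$ and $K$ is forward invariant, then for almost every $x\in K$,
\[
\forall t\ge0,\qquad \lim_{N\to\infty}\pi_N(x,t)=\psi(x,t).
\]
\item[(b)] In every other case there are orders $N_j\to\infty$ such that $A_{N_j}$ has an eigenvalue of real part larger than $j$ and, for almost every $x\in K$,
\[
\forall t>0,\qquad \lim_{j\to\infty}\frac{|\pi_{N_j}(x,t)|}{\gamma_{N_j}}=\infty.
\]
\end{enumerate}
\end{thm}

Part (a) is a special case of the next statement.

\begin{thm}\label{conv}
Let $f$ be real-analytic near $K$, and let $K$ be forward invariant. There are $C,\sigma>0$ and $\omega\ge0$ such that the $L^2$ approximations satisfy, for all $N\ge1$ and $t\ge0$,
\begin{equation}\label{rate}
\|\pi_N(\cdot,t)-\psi(\cdot,t)\|_2\le Ce^{(\omega+\sigma)t}\,(1-e^{-\sigma t})^N.
\end{equation}
For almost every $x\in K$, $\pi_N(x,\cdot)\to\psi(x,\cdot)$ uniformly on bounded subsets of $[0,\infty)$. If $f$ is polynomial, \eqref{rate} also holds for $\|\cdot\|_\infty$, with $CN^n$ in place of $C$.
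\end{thm}

We first prove Theorem~\ref{conv}. The proof of part (b) then goes as follows. We approximate the given system by an exact polyflow, of order $m$ say, and perturb it by a change of coordinates. The perturbation is designed so that, at order $m+1$, the scheme only has to fit $\Lie g$ by $\lambda g$ plus slowly varying functions, where $g$ is a function of our choice. We concentrate $g$ in a layer of width $1/\kappa$, and shape it so that $\lambda$ is positive and of order $\kappa$. If the layer touches $\partial K$, then $g$ can be a polynomial of degree only $\kappa^{2/3}$. An amplitude $\eps=e^{-\kappa^{3/4}}$ then makes the perturbation small on $Z$, while $\eps e^{\lambda t}\to\infty$ for each $t>0$. Baire's theorem turns this failure at one order into failure at infinitely many.

Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\kappa$, or on $p$ within the interval under consideration.

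\subsection{Least squares on an invariant set}

\begin{proof}[Proof of Theorem~\ref{conv}]
Let $\Pi$ be the orthogonal projection of $L^2(K)$ onto $V_N$, and let $L_N=\Pi\Lie_f|_{V_N}$. Whichever minimizers are chosen, $L_N$ applied componentwise to $\xi_N$ gives $A_N\xi_N$. Iterating this identity shows that $\pi_N(\cdot,t)=e^{tL_N}1_K$.

Put $\omega=\frac12\max\{0,\max_K(-\operatorname{div}f)\}$. Invariance of $K$ and Liouville's formula give $\|g\circ\psi(\cdot,t)\|_2\le e^{\omega t}\|g\|_2$. Differentiating at $t=0$ yields $\langle\Lie_fg,g\rangle\le\omega\|g\|_2^2$ for smooth $g$. The same inequality holds for $L_N$ on $V_N$, so
\begin{equation}\label{diss}
\|e^{tL_N}\|\le e^{\omega t},\qquad t\ge0.
\end{equation}

By Cauchy's existence theorem and compactness, there are $\varrho,C_0>0$ such that, for all $x\in K$, the components of $\psi(x,t)$ and $f(\psi(x,t))$ are holomorphic and bounded by $C_0$ in the disc $|t|<2\varrho$. Since $K$ is invariant, this extends to the half-strip $\operatorname{Re}t>-\varrho$, $|\operatorname{Im}t|<\varrho$. Let $\sigma=\pi/(2\varrho)$ and $\tau=\tau(t)=1-e^{-\sigma t}$. The inverse map $t=-\sigma^{-1}\log(1-\tau)$ sends the unit disc into that half-strip.

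Let $\varphi$ be a component of $\Lie_f^l1_K$, where $l\in\{0,1\}$. Cauchy's estimates give
\[
\varphi(\psi(x,t))=\sum_{i\ge0}c_i(x)\tau^i,\qquad c_0=\varphi,\qquad \|c_i\|_\infty\le C_0 .
\]
On this function $\Lie_f$ acts as $\partial_t=\sigma(1-\tau)\partial_\tau$. Hence
\[
\Lie_fc_i=\sigma\big((i+1)c_{i+1}-ic_i\big),
\]
and by induction $c_i\in V_{i+l+1}$. Let $N'=N-l\ge1$ and $w(t)=\sum_{i<N'}c_i\tau^i\in V_N$. Summing the recurrence gives $\Lie_fw-\partial_tw=\sigma N'c_{N'}\tau^{N'-1}$. We apply $\Pi$ and use variation of constants, \eqref{diss}, and $d\tau=\sigma e^{-\sigma t}dt$:
\begin{equation}\label{galerkin}
\|w(t)-e^{tL_N}\varphi\|_2\le C_0e^{\omega t}\int_0^t\sigma N'\tau(s)^{N'-1}\,ds\le C_0e^{(\omega+\sigma)t}\tau(t)^{N'}.
\end{equation}
The tail of the series is at most $C_0e^{\sigma t}\tau(t)^{N'}$, uniformly on $K$. Taking $l=0$ proves \eqref{rate}.

For $N\ge2$ we have $\partial_t\pi_N=e^{tL_N}f$. The case $l=1$ thus shows that, for each $T$, the $L^2$ norm of
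\[
x\mapsto\int_0^T|\partial_t\pi_N(x,t)-\partial_t\psi(x,t)|\,dt
\]
decays geometrically in $N$. These functions are therefore summable over $N$ almost everywhere. They dominate $\sup_{0\le t\le T}|\pi_N-\psi|$, which proves the second claim.

Finally, let $f$ be polynomial. The elements of $V_N$ are then polynomials of degree $O(N)$. On a cube with normalized measure, the expansion in Legendre polynomials shows that a polynomial of degree at most $J$ has supremum at most $(J+1)^n$ times its $L^2$ norm. Each point of $K$ lies in a parallelepiped contained in $K$ whose volume is bounded below. So \eqref{galerkin} holds in the supremum norm with an extra factor $CN^n$.
\end{proof}

\subsection{A boundary layer that misleads the fit}

In $L^2$, a compactly supported function of one variable is orthogonal to its derivative. The first ingredient of part (b) is that the analogous property fails for every other exponent.

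\begin{prop}\label{profile}
Let $I$ be a compact interval in $[1,2)$ or in $(2,\infty]$, and let $\varsigma\in\{1,-1\}$. There are $\theta_0,\delta>0$ and a nonzero $G\in C^\infty(\R)$, supported in $[0,2]$ and satisfying $G(s+1)=-G(s)$ for $s\in[0,1]$, such that
\begin{equation}\label{gain}
\|\varsigma G'-\theta_0G\|_{L^p(0,2)}\le(1-\delta)\|G'\|_{L^p(0,2)}\qquad\forall p\in I.
\end{equation}
\end{prop}

\begin{proof}
The reflection $s\mapsto2-s$ exchanges the two signs, so let $\varsigma=1$. Take a smooth function $S$ on $[0,1]$ with $S(0)=0$, $S(1)=1$, $S'>0$ inside, and all derivatives zero at both ends. Let $a=1/3$ if $I\subset(2,\infty]$, and $a=2/3$ otherwise. Define $B(s)=S(s/a)$ on $[0,a]$, $B(s)=S(\frac{1-s}{1-a})$ on $[a,1]$, and $B=0$ elsewhere.

Since $B'\ne0$ almost everywhere in $[0,1]$, for every finite $p\in I$ we have
\[
\frac{d}{d\theta}\Big|_{\theta=0}\int_0^1|B'-\theta B|^p
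=-p\,\big(a^{2-p}-(1-a)^{2-p}\big)\int_0^1(S')^{p-1}S<0 .
\]
If $\infty\in I$, then $|B'|$ is maximal only on a compact subset of $(0,a)$, where $B'$ and $B$ are positive. So for each $p\in I$ there is $\theta_p>0$ with $\|B'-\theta_pB\|_{L^p}<\|B'\|_{L^p}$.

This strict inequality persists for nearby exponents, and, by convexity, for all smaller positive $\theta$. By compactness of $I$, one $\theta_0$ works for all $p\in I$, with a uniform margin $\delta$. Take $G(s)=B(s)-B(s-1)$.
\end{proof}

For a smooth field $f_0$ and a set $I$ of exponents, we consider two situations:
\begin{enumerate}
\item[(H1)] $I$ is as in Proposition~\ref{profile}, and $f_0$ is transversal to $\partial K$ at some smooth boundary point;
\item[(H2)] $I=\{2\}$, and $f_0$ points strictly outward at some smooth boundary point.
\end{enumerate}
A family of functions indexed by $\kappa\to\infty$ is \emph{negligible} on a set if each of its derivatives, including the one of order zero, is $O(\kappa^{-s})$ there for every $s$.

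\begin{prop}\label{layer}
Assume (H1) or (H2), with $0$ interior to $K$. For large $\kappa$ there are real polynomials $g_\kappa$ of degree at most $\kappa^{2/3}$, uniformly bounded on $K$ and negligible on a real neighborhood of $0$, with the following property.

Let $w^0$ be a fixed vector of smooth functions, linearly independent on $K$. Let $u,v,w$ be real continuous functions on $K$, depending on $\kappa$, such that
\begin{equation}\label{close}
u-g_\kappa,\qquad v-\Lie_{f_0}g_\kappa,\qquad w-w^0\qquad\text{are }O(\kappa^{-2})\text{ uniformly on }K.
\end{equation}
Then, for large $\kappa$:
\begin{enumerate}
\item[(i)] $\|u+b^\top w\|_\infty\ge c/\kappa$ for every real vector $b$;
\item[(ii)] for every $p\in I$, every minimizer $(\lambda,b)$ of $\|v-\lambda u-b^\top w\|_p$ satisfies $c\kappa\le\lambda\le C\kappa$ and $|b|\le C\kappa$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{The layer.} Near the given boundary point, take flow-box coordinates $(x',r)$, with $x'\in\partial K$, in which $K=\{r\ge0\}$ and $\Lie_{f_0}=\varsigma\partial_r$. Here $\varsigma=1$ if $f_0$ points inward and $\varsigma=-1$ if it points outward.

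Under (H1), take $G$ from Proposition~\ref{profile}. Under (H2), take any smooth $G$ with $G(0)=1$ that vanishes on $[2,\infty)$. In that case
\[
\int_0^2(-G'-\theta G)^2=\int_0^2(G')^2-\theta+\theta^2\int_0^2G^2,
\]
so \eqref{gain} again holds for some $\theta_0,\delta>0$. In both cases $G$ and $G'$ are linearly independent on $[0,2]$, because $G\neq0$ and $G(2)=0$.

Fix a nonzero smooth cutoff $\chi(x')$ with compact support in the chart. For $H\in\operatorname{span}\{G,G'\}$, let $[H]$ be the function $\chi(x')H(\kappa r)$ on $K$, extended by zero outside the chart. Then $\Lie_{f_0}[G]=\kappa[\varsigma G']$. The volume has a smooth positive density in the coordinates $(x',r)$. Hence, uniformly in $p$ and $H$,
\begin{equation}\label{scale}
\|[H]\|_p=(1+O(1/\kappa))\,\nu_p\,\|H\|_{L^p(0,2)},\qquad c/\kappa\le\nu_p\le C,
\end{equation}
where $\nu_p$ is $\kappa^{-1/p}$ times the $L^p$ norm of $\chi$ for the density at $r=0$.

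\emph{Polynomial approximation.} For large $\kappa$ we can write $[G]=\eta\,G(\kappa\rho)$ on $K$, where $\eta,\rho\in C_c^\infty(\R^n)$ are fixed and $0\le\rho\le1$ on $K$. To do so, let $\eta$ be $\chi$ times a cutoff in $r$, and let $\rho$ be $r$ times a cutoff equal to $1$ on the support of $\eta$.

On the support of $\vartheta\mapsto G(\kappa(1-\cos\vartheta))$ we have $|\sin\vartheta|\le2\kappa^{-1/2}$. By the chain rule, the $k$th derivative of this periodic function is $O(\kappa^{k/2})$. So the $l$th Chebyshev coefficient of $s\mapsto G(\kappa s)$ on $[0,2]$ is $O((\sqrt\kappa/l)^k)$ for every $k$. For $l>\kappa^{3/5}$ this is $O(l^{-k/6})$. The $i$th derivative of the $l$th Chebyshev polynomial is bounded by $l^{2i}$ on the interval. Truncating at degree $\kappa^{3/5}$ therefore gives a polynomial $\tilde G$ such that $\tilde G(s)-G(\kappa s)$ is negligible on $[0,2]$.

Likewise, truncated Chebyshev expansions on a cube containing $K$ give polynomials $\tilde\eta,\tilde\rho$ of degree at most $\kappa^{1/20}$ that approximate $\eta,\rho$ with negligible errors. After adding a negligible constant, we have $0\le\tilde\rho\le2$ on $K$. Set $g_\kappa=\tilde\eta\cdot(\tilde G\circ\tilde\rho)$. Its degree is at most $\kappa^{13/20}+\kappa^{1/20}\le\kappa^{2/3}$. Each derivative of $G(\kappa s)$ grows only polynomially in $\kappa$, so $g_\kappa-[G]$ is negligible on $K$. In particular $g_\kappa$ is bounded on $K$ and negligible near $0$.

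\emph{The functions $w^0$ cannot cancel the layer.} Let $F=[H]+b^\top w^0$. Linear independence gives
\begin{equation}\label{bbound}
|b|\le C\|b^\top w^0\|_1\le C\big(\|F\|_p+\|[H]\|_p\big).
\end{equation}
We claim that, uniformly in $H$, $b$ and $p\in I$,
\begin{equation}\label{orth}
\|F\|_p\ge(1-o(1))\,\|[H]\|_p .
\end{equation}
Under (H2), the support of $[H]$ has volume $O(1/\kappa)$. Hence $|\langle[H],b^\top w^0\rangle|\le C\kappa^{-1/2}\|[H]\|_2\|b^\top w^0\|_2$, and \eqref{orth} follows.

Under (H1), let $\iota$ exchange the slabs $0<r<1/\kappa$ and $1/\kappa<r<2/\kappa$ above the support of $\chi$, by translation in $r$, and fix all other points. This involution moves points by $O(1/\kappa)$, changes volumes by a factor $1+O(1/\kappa)$, and satisfies $[H]\circ\iota=-[H]$. Thus
\[
2[H]=F-F\circ\iota+b^\top(w^0\circ\iota-w^0),
\]
so that $2\|[H]\|_p\le(2+C/\kappa)\|F\|_p+C|b|/\kappa$. Together with \eqref{bbound}, this proves \eqref{orth}.

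\emph{Conclusion.} Take $H=\alpha\varsigma G'+\beta G$. By \eqref{scale}--\eqref{orth},
\begin{equation}\label{lower}
\|F\|_p\ge(1-o(1))\,\nu_p\|H\|_{L^p(0,2)},\qquad
\|F\|_p\ge c\big(\nu_p(|\alpha|+|\beta|)+|b|\big).
\end{equation}
By \eqref{close}, the function $\tilde F=\alpha v/\kappa+\beta u+b^\top w$ differs from $F$ by $O(\kappa^{-2})(|\alpha|+|\beta|+|b|)$, which is $O(1/\kappa)\|F\|_p$. So $\|\tilde F\|_p=(1+o(1))\|F\|_p$, and \eqref{lower} holds for $\tilde F$ too. Taking $\alpha=0$ and $\beta=1$ gives (i).

For (ii), put $\theta=\lambda/\kappa$ and $\Gamma_p(\theta)=\|\varsigma G'-\theta G\|_{L^p(0,2)}$. Comparing the minimizer with $(\kappa\theta_0,0)$, and using \eqref{gain} and \eqref{scale}, gives
\[
\kappa^{-1}\|v-\lambda u-b^\top w\|_p\le(1+o(1))(1-\delta)\,\nu_p\,\Gamma_p(0).
\]
The second bound in \eqref{lower} now yields $|\theta|\le C$ and $|b|\le C\kappa$. The first yields $\Gamma_p(\theta)\le(1-\delta/2)\Gamma_p(0)$. Since $\Gamma_p$ is convex and $\Gamma_p(\theta_0)<\Gamma_p(0)$, this forces $\theta>0$. Finally, $\Gamma_p(\theta)\ge\Gamma_p(0)-\theta\|G\|_{L^p(0,2)}$ gives $\theta\ge c$.
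\end{proof}

\subsection{Perturbing exact polyflows}

Our second ingredient is a dense family of systems whose approximations can be computed. Given a real matrix $A$, write $\Lie$ for the Lie derivative along $\dot y=Ay$. A change of coordinates $x=h(y)$ turns this linear system into the field $f_h=(\Lie h)\circ h^{-1}$, and
\begin{equation}\label{conj}
\Lie_{f_h}(q\circ h^{-1})=(\Lie q)\circ h^{-1}
\end{equation}
for every smooth $q$. Let $\cP_d$ be the space of real polynomials in $y$ of degree at most $d$ that vanish at $0$. It is invariant under $\Lie$.

\begin{prop}\label{dense}
Let $f\in\cS(Z)$ and $j\ge1$. Arbitrarily close to $f$ on $Z$ there is a field $f_0=f_{h_0}$ with the following properties.
\begin{enumerate}
\item[(i)] $A$ is Hurwitz, and its eigenvalues $\mu_1,\dots,\mu_n$ are linearly independent over $\mathbb Q$.
\item[(ii)] For some $d$ and some $m\ge j$, the $nm$ components of $h_0,\Lie h_0,\dots,\Lie^{m-1}h_0$ form a basis of $\cP_d$.
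\item[(iii)] There are an open set $\Omega\ni0$ and a ball $D\supset\Omega$ of $\C^n$, centered at $0$, such that every real polynomial map $h$ with $h(0)=0$ that is close enough to $h_0$ on $D$ maps $\Omega$ biholomorphically onto a neighborhood of $Z$. For the corresponding inverse, $h^{-1}(K)\subset\R^n$ and $f_h\in\cS(Z)$. Moreover, $h^{-1}-h_0^{-1}$ and $f_h-f_0$ are $O(\sup_D|h-h_0|)$ on $Z$.
\end{enumerate}
\end{prop}

\begin{proof}
Adding a small linear field to $f$, we may assume that $A=Df(0)$ satisfies (i). Its eigenvalues are then nonresonant and lie in the open left half-plane. Under these conditions, Poincar\'e's linearization theorem \cite{Arn} provides a unique holomorphic germ $\Phi$, tangent to the identity, with $D\Phi\,f=A\Phi$. By uniqueness it is real. As in \cite{LM}, the formula $\Phi=e^{-tA}\Phi\circ\psi(\cdot,t)$, with $t$ large, extends it injectively to the complex basin of attraction. The image $\Omega_*$ is open, symmetric, and forward invariant under $e^{tA}$. We have $f=f_{h_*}$ with $h_*=\Phi^{-1}$.

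Polynomials are dense in the holomorphic functions on $\Omega_*$. This Runge property is known \cite{Ham}, and the argument is short. Suppose that a complex measure $\nu$ with compact support in $\Omega_*$ annihilates the polynomials, and let $\varphi$ be holomorphic on $\Omega_*$. The function $t\mapsto\int\varphi(e^{tA}y)\,d\nu(y)$ is real-analytic on $[0,\infty)$. It vanishes for large $t$, by Taylor expansion of $\varphi$ at $0$. Hence it vanishes at $t=0$, and the Hahn--Banach theorem gives the claim.

Let $\Omega$ be the forward orbit under $e^{tA}$ of a small symmetric open neighborhood of $\Phi(Z)$. It is relatively compact in $\Omega_*$. Let $h$ be real, vanish at $0$, and be close enough to $h_*$ on a fixed compact neighborhood of $\overline\Omega$ in $\Omega_*$. By Cauchy's estimates and the inverse function theorem, $h$ is biholomorphic on $\Omega$, its image contains $Z$, and $h^{-1}$ and $f_h$ depend on $h$ in a Lipschitz way on $Z$. By symmetry and injectivity, $h^{-1}$ sends real points to real points. Since $\Omega$ is forward invariant, $f_h$ is stable on $Z$. Being close to $f$, it belongs to $\cS(Z)$. So (iii) holds for every real polynomial map $h_0$ with $h_0(0)=0$ that is close enough to $h_*$, and such maps exist by the previous paragraph.

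It remains to arrange (ii). Take for $d$ a large multiple of $n\cdot n!$. Then
\[
\dim\cP_d=\prod_{i=1}^n(1+d/i)-1
\]
is of the form $nm$, with $m\ge j$. Choose nonzero complex linear forms $\ell_i$ with $\Lie\ell_i=\mu_i\ell_i$. The monomials $\ell^\alpha$ are eigenfunctions of $\Lie$ with the pairwise distinct eigenvalues $\alpha\cdot\mu$. So $\Lie$ has a cyclic vector $\varphi\in\cP_d$, and the map with components $\Lie^{(k-1)m}\varphi$, $1\le k\le n$, satisfies (ii). The determinant expressing (ii) is therefore a nonzero polynomial on $\cP_d^n$, and an arbitrarily small change of $h_0$ makes it nonzero.
\end{proof}

We next give a name to failure at a single order.

\begin{defi}[Failure at level $j$]
Let $I\subset[1,\infty]$ be compact and $j\ge1$. A smooth field belongs to $\cG(I,j)$ if there is $N\ge j$ such that the components of $\xi_N$ are linearly independent on $K$, and every $L^p$ approximation of order $N$ with $p\in I$ has an eigenvalue of real part larger than $j$ and satisfies
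\begin{equation}\label{bad}
\vol\Big\{x\in K:\ \min_{1/j\le t\le j}|\pi_N(x,t)|\le j\gamma_N\Big\}<2^{-j}.
\end{equation}
\end{defi}

\begin{prop}\label{open}
The set $\cG(I,j)$ is open for the $C^\infty(K)$ topology.
\end{prop}

\begin{proof}
Let $f\in\cG(I,j)$, with order $N$, and suppose that $f^l\to f$ with $f^l\notin\cG(I,j)$. Linear independence holds for large $l$. So there are $p_l\in I$ and $L^{p_l}$ approximations $(A_N^l,\pi_N^l)$ of $f^l$ that violate one of the other two requirements.

An optimal row satisfies $\|a^\top\xi_N^l\|_1\le2\|\Lie_{f^l}^N1_K\|_\infty$, so the matrices $A_N^l$ are bounded. Pass to a subsequence with $p_l\to p$ and $A_N^l\to A_N$. The map $(p,F)\mapsto\|F\|_p$ is continuous on $[1,\infty]\times C(K)$, so $A_N$ is an $L^p$ approximation of $f$. The eigenvalues converge, and $\pi_N^l\to\pi_N$ uniformly on $K\times[0,j]$. A point lying in the set \eqref{bad} for infinitely many $l$ thus lies in the corresponding set for $f$. By the reverse Fatou lemma, both requirements hold for large $l$, a contradiction.
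\end{proof}

\begin{prop}\label{perturb}
Let $f_0$ and $j$ be as in Proposition~\ref{dense}, and assume (H1) or (H2). Then $f_0$ is a uniform limit on $Z$ of fields in $\cS(Z)\cap\cG(I,j)$.
\end{prop}

\begin{proof}
\emph{Step 1: the perturbation.} By Proposition~\ref{dense}(ii), there is a real matrix polynomial $Q(z)=z^mI_n-\sum_{i<m}Q_iz^i$ with $Q(\Lie)h_0=0$. Its block companion matrix $C_Q$ represents $\Lie$ on $\cP_d$, so
\[
\det Q(z)=\prod_{1\le|\alpha|\le d}(z-\alpha\cdot\mu).
\]
Hence $Q(\alpha\cdot\mu)$ is invertible for $|\alpha|>d$. The inverses are uniformly bounded, because $Q$ is monic and $|\alpha\cdot\mu|\ge c|\alpha|$.

Take $g_\kappa$ from Proposition~\ref{layer}, and let $q_1$ be $g_\kappa\circ h_0$ with its terms of degree at most $d$ removed. The removed terms have negligible coefficients, since $h_0(0)=0$ and $g_\kappa$ is negligible near $0$. For $2\le k\le n$, let $q_k=(\ell_1\bar\ell_1)^{d+k}$, where $\bar\ell_1$ is the form with conjugate coefficients. These are fixed real eigenfunctions of $\Lie$, homogeneous of distinct degrees larger than $d$. Their role is to keep the Lie derivatives linearly independent. Write
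\[
q=(q_1,\dots,q_n)=\sum_{|\alpha|>d}a_\alpha\ell^\alpha,\qquad
\phi=\sum_{|\alpha|>d}Q(\alpha\cdot\mu)^{-1}a_\alpha\ell^\alpha .
\]
Then $\phi$ is the only polynomial solution of $Q(\Lie)\phi=q$ without terms of degree at most $d$, so it is real. For large $\kappa$, both $q$ and $\phi$ have degree at most $J=d\kappa^{2/3}$. Set
\begin{equation}\label{defh}
\eps=e^{-\kappa^{3/4}},\qquad h=h_0+\eps\phi,\qquad\text{so that}\qquad Q(\Lie)h=\eps q .
\end{equation}

The polynomial $g_\kappa$ is bounded on a real cube inside $K$. Bernstein's growth inequality, applied in each variable, bounds it by $e^{CJ}$ on any fixed bounded subset of $\C^n$. Cauchy's estimates on polydiscs in the coordinates $\ell_i$ then give a bound of the same form for $q$, for $\phi$, and for their derivatives of any fixed order. Note that $\eps e^{CJ}$ tends to zero faster than every power of $\kappa$. By Proposition~\ref{dense}(iii), $f_h\in\cS(Z)$ for large $\kappa$, and $f_h\to f_0$ on $Z$. We show that $f_h\in\cG(I,j)$ for large $\kappa$, with the fixed order $N=m+1$.

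\emph{Step 2: the fitted linear system.} Let
\[
\zeta=(h,\Lie h,\dots,\Lie^{m-1}h,\,q_2,\dots,q_n),
\]
and let $\zeta^0$ be the same vector with $h_0$ in place of $h$. The components of $\zeta^0$ are linearly independent. By \eqref{defh},
\[
\Lie\zeta=M\zeta+\eps\,\mathbf e\,q_1 ,
\]
where $\mathbf e$ is the unit vector at the position of the first component of $\Lie^{m-1}h$. The real matrix $M$ is bounded in $\kappa$ and block upper triangular, with $C_Q$ as its leading block.

Define on $K$
\[
u=q_1\circ h^{-1},\qquad v=(\Lie q_1)\circ h^{-1},\qquad w=\zeta\circ h^{-1},\qquad w^0=\zeta^0\circ h_0^{-1}.
\]
Replacing $h$ by $h_0$ changes $u,v,w$ by $O(\eps e^{CJ})$. Also, $q_1\circ h_0^{-1}-g_\kappa$ is negligible on $K$. In view of \eqref{conj}, condition \eqref{close} holds. The components of $w$ are linearly independent for large $\kappa$, and by Proposition~\ref{layer}(i) so are those of $(w,u)$.

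By \eqref{conj} and \eqref{defh}, $(w,u)$ is obtained from the vector $\xi_N$ of $f_h$ by an invertible linear substitution: the last block $\Lie^mh$ is replaced by $q=\eps^{-1}Q(\Lie)h$, and the entries are reordered. So the components of $\xi_N$ are linearly independent. Applying $\Lie$ to \eqref{defh}, and using that $q_2,\dots,q_n$ are eigenfunctions, we get
\[
\Lie_{f_h}^Nx_1\in\eps v+V_N,\qquad \Lie_{f_h}^Nx_k\in V_N\quad(k\ge2).
\]
The fit is thus exact in the components $k\ge2$. In the first component it amounts to replacing $v$ by a best approximation $\lambda u+b^\top w$. After the substitution above, every $L^p$ approximation of order $N$ therefore reads
\begin{equation}\label{reduced}
\dot X=MX+\eps\,\mathbf e\,Y,\qquad \dot Y=\lambda Y+b^\top X,\qquad X(0)=\zeta(y),\quad Y(0)=q_1(y),
\end{equation}
where $y=h^{-1}(x)$. The first component of $\pi_N(x,t)$ is $X_1(t)$. By Proposition~\ref{layer}(ii), $c\kappa\le\lambda\le C\kappa$ and $|b|\le C\kappa$. All estimates below are uniform over $p\in I$ and over the minimizers.

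\emph{Step 3: the unstable mode.} The characteristic polynomial of \eqref{reduced} is $\det(z-M)\,\Delta(z)$, where
\[
\Delta(z)=z-\lambda-\eps\,b^\top(z-M)^{-1}\mathbf e .
\]
Fix $R\ge1+\|M\|$, independent of $\kappa$. On $|z|\ge R$, the last term of $\Delta$ and its derivative are $O(\eps\kappa)=o(1)$. Every zero of $\Delta$ in this region is thus within $o(1)$ of $\lambda$. By Rouch\'e's theorem there is exactly one, $z_*$. It is real by symmetry, and $\Delta'(z_*)=1+o(1)$. In particular, $A_N$ has the eigenvalue $z_*\ge c\kappa>j$.

The Laplace transform of $X_1$ is
\[
\big[(z-M)^{-1}\zeta(y)\big]_1+\eps\,\big[(z-M)^{-1}\mathbf e\big]_1\frac{U_z(y)}{\Delta(z)},
\qquad U_z=q_1+b^\top(z-M)^{-1}\zeta .
\]
On $|z|=R$ it is bounded uniformly in $x\in K$, because $u$ and $w$ are bounded, $U_z(y)=O(\kappa)$, and $|\Delta(z)|\ge c\kappa$. The companion structure gives $[M^i\mathbf e]_1=0$ for $i<m-1$ and $[M^{m-1}\mathbf e]_1=1$. Hence $[(z_*-M)^{-1}\mathbf e]_1=(1+o(1))z_*^{-m}$. We invert the transform as the residue at $z_*$ plus the integral over $|z|=R$, and obtain for all $t\geq0$
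\begin{equation}\label{mode}
|\pi_N(x,t)|\ge c\,\eps\,\kappa^{-m}\,|U_{z_*}(y)|\,e^{c\kappa t}-Ce^{Rt}.
\end{equation}

\emph{Step 4: most initial states excite this mode.} We use the Remez inequality of Brudnyi and Ganzburg \cite{BG}. For a convex body $W\subset\R^n$, a subset $E\subset W$ of positive measure, and a real polynomial $U$ of degree at most $J$, it states that
\[
\sup_W|U|\le\Big(\frac{4n\vol W}{\vol E}\Big)^{J}\sup_E|U| .
\]
Take $W=D\cap\R^n$, which contains $h^{-1}(K)$, $U=U_{z_*}$, and $E=\{y\in W:|U(y)|\le\eps\}$. By Proposition~\ref{layer}(i), $\sup_W|U|\ge c/\kappa$. Therefore
\[
\vol E\le C\,(\kappa\eps/c)^{1/J}\le Ce^{-c\kappa^{1/12}}.
\]
The Jacobian of $h$ is bounded on $W$, so $\vol h(E)<2^{-j}$ for large $\kappa$. For $x\in K\setminus h(E)$ and $1/j\le t\le j$, \eqref{mode} gives
\[
|\pi_N(x,t)|\ge c\,\kappa^{-m}\exp\big(c\kappa/j-2\kappa^{3/4}\big)-Ce^{Rj}.
\]
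The right-hand side tends to infinity with $\kappa$, while $j\gamma_N$ is fixed. This proves \eqref{bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Convergence in $\cX(Z)$ implies convergence in $C^\infty(K)$. By Proposition~\ref{open}, each $\cG(I,j)$, now viewed as a subset of $\cX(Z)$, is open.

Every $f_0\in\cS(Z)$ is transversal to $\partial K$ at some smooth point. Otherwise $K$ would be forward invariant for $-f_0$, so that $K\subset\psi(K,t)$ for all $t\geq0$, whereas $\psi(K,t)$ shrinks to the origin. Thus (H1) holds when $I$ is one of the intervals $[1,2-1/l]$ or $[2+1/l,\infty]$, $l=2,3,\dots$. By Propositions~\ref{dense} and \ref{perturb}, $\cG(I,j)$ is dense for these $I$ and every $j$.

Let $\mathcal N\subset\cX(Z)$ be the set of fields for which $K$ is not forward invariant. It is open, and its elements satisfy (H2). The same two propositions show that $\cG(\{2\},j)\cap\mathcal N$ is dense in $\mathcal N$. So $\cG(\{2\},j)\cup(\cX(Z)\setminus\overline{\mathcal N})$ is open and dense.

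Intersect all these open dense sets with an open dense set of fields stable on $K$. Let $f$ belong to the resulting residual set. Part (a) follows from Theorem~\ref{conv}. In case (b), $p$ lies in some $I$ such that $f\in\cG(I,j)$ for all $j$. Let $N_j\ge j$ be corresponding orders. The statement on eigenvalues holds by definition. By the Borel--Cantelli lemma, almost every $x$ belongs to only finitely many of the sets in \eqref{bad}. For such an $x$ and any $t>0$, we have $|\pi_{N_j}(x,t)|>j\gamma_{N_j}$ for all large $j$.
\end{proof}

\subsection{Discussion}

In \cite{JT}, all the stable polynomial systems that were tested had stable approximations. This is not a general property, even in dimension one.

\begin{cor}\label{poly}
Let $f$ be analytic and stable on $K$, with $0$ interior to $K$. Let $p\ne2$ and $j\ge1$. Arbitrarily close to $f$ in $C^1(K)$ there is a polynomial field, stable on $K$, such that all its $L^p$ approximations of some order have an eigenvalue of real part larger than $j$.
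\end{cor}

\begin{proof}
Choose $Z$ with $f\in\cS(Z)$. The proof of Theorem~\ref{main} gives a field in $\cS(Z)\cap\cG(\{p\},j)$ close to $f$. Approximate it in the $C^\infty$ topology, on a real neighborhood of the closure of the forward orbit of $K$, by polynomial fields vanishing at $0$. Stability on $K$ persists, and so does membership in $\cG(\{p\},j)$, by Proposition~\ref{open}.
\end{proof}

Theorem~\ref{main} does not contradict Conjecture 1 of \cite{JT}, which leaves the rule free. On the contrary, Theorem~\ref{conv} shows that least squares is such a rule for polynomial fields. Indeed, an asymptotically stable equilibrium has a forward invariant neighborhood with smooth boundary, given by a regular sublevel set of a smooth Lyapunov function.

The divergence result has three limitations. It concerns a subsequence of orders, and gives no estimate of the first bad one, so it is compatible with the good accuracy observed for small $N$. It concerns the norms of $L^p(K)$ and not those of a fixed grid. Finally, it is a statement about analytic fields: Corollary~\ref{poly} gives polynomial fields with one bad order, not infinitely many.

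\section{Examples}

We revisit two systems from \cite{JT}.

\subsection{A one-dimensional system}

Let $f(x)=-x^3-3x^2-2x$ and $K=[-0.1,1]$. The field points strictly inward at both ends. Its solutions satisfy
\[
(1+\psi(x,t))^{-2}=1+\big((1+x)^{-2}-1\big)e^{-2t},
\]
so the Taylor radius at $x=1$ is only $\frac12\log\frac43\approx0.14$. By Theorem~\ref{conv}, the $L^2$ approximations converge geometrically and uniformly on $K\times[0,T]$, for every $T$.

By Theorem~\ref{main}, there are arbitrarily small analytic perturbations of this cubic for which $K$ is still invariant and the $L^2$ approximations still converge almost everywhere. For these same fields, the $L^1$ and $L^\infty$ approximations are unbounded in $N$ at every $t>0$, for almost every $x$.

\subsection{Periodic orbits in dimension two}

The Lotka--Volterra system of \cite{JT} is
\[
\dot x_1=-\tfrac43(x_1+1)x_2,\qquad \dot x_2=x_1(x_2+\tfrac12).
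\]
Its equilibrium at the origin is a center, so Theorem~\ref{main} does not apply. The box used for the fit in \cite{JT} is not forward invariant, so neither does Theorem~\ref{conv}. If one takes instead for $K$ the region enclosed by any periodic orbit, Theorem~\ref{conv} shows that the $L^2$ approximations converge uniformly on $K$, over any fixed number of periods.

\section{Conclusion}

The norm and the fitting set decide whether the polyflow hierarchy converges. For an analytic system, least squares on a forward invariant set converges at all positive times, for almost every initial state. For a generic stable analytic system, changing the exponent or giving up invariance produces divergence at all positive times.

Two questions remain open. We do not know whether one stable polynomial field can display the divergence of Theorem~\ref{main}(b). We also do not know whether, for $p\ne2$ and invariant $K$, some other subsequence of orders always converges.

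\end{document}
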